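# A Short Proof of the Sharp Bound for Relaxed Approximate Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A relaxed approximate linear program penalizes violated Bellman constraints instead of enforcing them. The main guarantee for this method, Theorem 9 of Petrik and Zilberstein (2009), bounds the constraint violation and the overestimation of the value function. We show that both of its inequalities are false as printed. Under the same hypotheses, we prove a single inequality that bounds the sum of the two errors. The proof rewrites the objective and evaluates it at three points. The worst-case constants are optimal for every discount factor and every total excess penalty, so each printed inequality follows for exactly those parameters for which it is true.

## 1. Introduction

Large Markov decision processes (MDPs) are often solved by restricting the value function to a linear subspace. Imposing this restriction on the linear program of the MDP gives an approximate linear program, or ALP (Schweitzer & Seidmann, 1985). Its weighted $L_1$ error is at most $2/(1-\gamma)$ times the best uniform error in the subspace (de Farias & Van Roy, 2003).

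Because one constraint can spoil the whole solution, Petrik and Zilberstein (2009) proposed to move the constraints into the objective. Their Theorem 9, which we take as their main theorem, analyzes the resulting program. Their paper indicates a proof through a saddle point of the Lagrangian but does not write it out. We know of no complete proof or correction, though we have not been able to consult the later dissertation (Petrik, 2010). The closest complete analysis we know is that of Desai et al. (2009). They study a relaxation with one slack variable per state, weighted in proportion to the optimal visitation frequencies.

The printed theorem cannot be proved, because it is false. In this paper we give a short proof of its sharp replacement. First, we define the framework and present a three-state counterexample. Then, we prove the corrected bound and show that it is tight. Finally, we briefly treat the other theorem of the same paper, on sampled constraints, which also needs a correction.

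## 2. Framework

In this section, we fix the notation, state the printed theorem, and show a problem on which it fails.

Consider a finite MDP with discount factor $\gamma\in(0,1)$ and rewards $r(s,a)$. Let $P(s',s,a)$ be the probability of moving from $s$ to $s'$ under action $a$. The Bellman constraints are $Av\ge b$, where
$$(Av)(s,a)=v(s)-\gamma\sum_{s'}P(s',s,a)v(s'),\qquad b(s,a)=r(s,a).$$
Since probabilities sum to one,
$$A\mathbf 1=(1-\gamma)\mathbf 1,\qquad \|Aw\|_\infty\le(1+\gamma)\|w\|_\infty. \tag{2.1}$$

Let $v^*$ be the optimal value function and $c$ a distribution over states. Let $y^*(s,a)\ge0$ be the expected discounted number of times an optimal policy, started from $c$, takes action $a$ in state $s$. Then
$$Av^*\ge b,\qquad (Av^*)_i=b_i\ \text{ whenever } y^*_i>0,\qquad A^{\mathsf T}y^*=c. \tag{2.2}$$
The first two facts come from the Bellman equation. The third says that each visit to a state is either the initial visit or the result of a transition. We use nothing else about $y^*$, so any optimal dual solution of the exact linear program serves equally well.

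The basis is a matrix $M$, and we keep the standing assumption of Petrik and Zilberstein that $\mathbf 1\in\operatorname{span}(M)$. We write $[z]_+=\max\{z,\mathbf 0\}$ and $\|z\|_{1,p}=\sum_i p_i|z_i|$. The *relaxed ALP* is
$$\min_{v\in\operatorname{span}(M)}\ c^{\mathsf T}v+d^{\mathsf T}[b-Av]_+,\qquad d=y^*+\Delta d,\quad \Delta d\ge\mathbf 0. \tag{2.3}$$
The two errors of interest are the *violation* and the *overestimation*:
$$V(v)=\|[b-Av]_+\|_{1,\Delta d},\qquad U(v)=\|[v-v^*]_+\|_{1,c}.$$

Throughout, $\tilde v$ is any optimal solution of Eq. (2.3). The vector $\hat v$ minimizes $\|v-v^*\|_\infty$ over $\operatorname{span}(M)$, and $\|\hat v-v^*\|_\infty\le\epsilon$. Let $D=\Delta d^{\mathsf T}\mathbf 1$, and let $W$ be the sum of $d_i$ over the constraints that $\hat v$ violates. Theorem 9 of Petrik and Zilberstein (2009) asserts that
$$V(\tilde v)\le(2+D)\epsilon, \tag{2.4}$$
$$U(\tilde v)\le\epsilon\quad\text{if } W<1/(1-\gamma). \tag{2.5}$$

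To see that both claims fail, consider the following *cycle problem*. It has three states and one action. States $s_1$ and $s_2$ lead to each other, and $s_3$ is absorbing. The rewards, values and basis are
$$b=(1+\gamma)(1,-1,0),\qquad v^*=(1,-1,0),\qquad \operatorname{span}(M)=\{(x,x,z):x,z\in\mathbb R\}.$$
The vector $\hat v=\mathbf 0$ is a best approximation, with $\epsilon=1$. It violates only the first constraint, so $W=d_1$.

Take $\gamma=0.9$ and uniform $c$, so that $y^*=\frac{10}{3}\mathbf 1$. For $d=k\mathbf 1$, the objective is
$$\frac{2x+z}{3}+\frac{k}{10}\Big([19-x]_++[-19-x]_++[-z]_+\Big).$$
Its slopes give the following unique minimizers.

- If $\Delta d=3\cdot\mathbf 1$, then $k=19/3$ and $\tilde v=(-19,-19,0)$. Thus $V(\tilde v)=3\cdot3.8=11.4$, while Eq. (2.4) claims at most $11$.
- If $\Delta d=4\cdot\mathbf 1$, then $k=W=22/3<10$ and $\tilde v=(19,19,0)$. Thus $U(\tilde v)=38/3$, while Eq. (2.5) claims at most $1$.

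Petrik and Zilberstein impose the cap $v\le\|r\|_\infty\mathbf 1/(1-\gamma)$ on the unrelaxed ALP. Both solutions satisfy it, so adding it to Eq. (2.3) would not restore either claim.

## 3. Relaxed Linear Program

In this section, we bound both errors at once. The proof uses only Eq. (2.1) and Eq. (2.2).

**Theorem 1.** *For every $\Delta d\ge\mathbf 0$, every optimal solution $\tilde v$ of the relaxed ALP satisfies*
$$\|[\tilde v-v^*]_+\|_{1,c}+\|[b-A\tilde v]_+\|_{1,\Delta d}\ \le\ \epsilon\,\min\Big\{\frac{2}{1-\gamma},\ \ 1+(1+\gamma)W,\ \ 2(1+\gamma)D\Big\}.$$

*Proof.* Subtract the constant $c^{\mathsf T}v^*$ from the objective to obtain
$$g(v)=c^{\mathsf T}(v-v^*)+d^{\mathsf T}[b-Av]_+. \tag{3.1}$$
We have $c=A^{\mathsf T}y^*$, and $b=Av^*$ on the support of $y^*$. The identity $z+[-z]_+=[z]_+$ therefore gives
$$g(v)=y^{*\mathsf T}[A(v-v^*)]_++\Delta d^{\mathsf T}[b-Av]_+. \tag{3.2}$$

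Every $w$ satisfies $A[w]_+\le[Aw]_+$. Indeed, row $(s,a)$ of the left side is at most $0$ if $w(s)\le0$, and at most $(Aw)(s,a)$ otherwise. Multiplying by $y^{*\mathsf T}$ gives
$$c^{\mathsf T}[w]_+\le y^{*\mathsf T}[Aw]_+. \tag{3.3}$$
Hence $U(\tilde v)+V(\tilde v)\le g(\tilde v)\le g(v)$ for every $v\in\operatorname{span}(M)$.

Put $\rho=(1+\gamma)\epsilon$, so that the entries of $A(\hat v-v^*)$ lie in $[-\rho,\rho]$. Using $b-Av\le-A(v-v^*)$, we evaluate $g$ at three points.

- At $v=\hat v+\frac{\rho}{1-\gamma}\mathbf 1$, no constraint is violated. Eq. (3.1) gives $g(v)\le\epsilon+\frac{\rho}{1-\gamma}=\frac{2\epsilon}{1-\gamma}$.
- At $v=\hat v$, each violation is at most $\rho$. Eq. (3.1) gives $g(v)\le\epsilon+\rho W$.
- At $v=\hat v-\frac{\rho}{1-\gamma}\mathbf 1$, the entries of $A(v-v^*)$ lie in $[-2\rho,0]$. Eq. (3.2) gives $g(v)\le2\rho D$. □

Several ingredients are classical. The upward shift is that of de Farias and Van Roy (2003). Splitting a penalty into a multiplier and an excess is the standard device of exact penalization (see Burke, 1991), and it also underlies the outline of Petrik and Zilberstein. The inequality $A[w]_+\le[Aw]_+$ is a discrete form of Kato's inequality (Kato, 1972). What we add is to keep the first term of Eq. (3.2), so that one estimate covers both errors, and to make that term vanish by a downward shift.

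The theorem also controls underestimation. If $\Delta d\ge y^*$, then Eq. (3.3) with $w=v^*-\tilde v$ gives $\|[v^*-\tilde v]_+\|_{1,c}\le V(\tilde v)$. Consequently,
$$\|\tilde v-v^*\|_{1,c}\le\frac{2\epsilon}{1-\gamma}.$$
Desai et al. (2009, Theorem 2) obtain a bound of this type for their program, in the greater generality of weighted maximum norms. Their proof constructs slack vectors and uses a comparison lemma for the inverse of the optimal policy's constraint matrix. Here the row-by-row inequality replaces that lemma, and no slack vectors are needed.

### 3.1. Tightness of the Bound

The cycle problem shows that the dependence on $\gamma$ and $D$ cannot be improved, even for one error at a time. Define
$$K=\min\{2(1+\gamma)D,\ 2/(1-\gamma)\}.$$

**Proposition 2.** *Fix $\gamma\in(0,1)$ and $D\ge0$. Over all instances with these parameters and $\epsilon>0$, and all their optimal solutions, both $V(\tilde v)/\epsilon$ and $U(\tilde v)/\epsilon$ have supremum $K$. This remains true when $W<1/(1-\gamma)$ is required.*

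*Proof.* Theorem 1 gives the upper bound and settles the case $D=0$. For $D>0$, choose $0<\tau<\min\{D,1/(1-\gamma^2)\}$ and take the cycle problem with
$$c=\big(0,\ (1-\gamma^2)\tau,\ 1-(1-\gamma^2)\tau\big),\qquad \Delta d=(\tau,\ 0,\ D-\tau).$$
Then $y_1^*=\gamma\tau$ and $y_2^*=\tau$, so $W=(1+\gamma)\tau<1/(1-\gamma)$.

Put $\rho=1+\gamma$. For $v=(x,x,z)$ and $u=(1-\gamma)x$, keeping two terms of Eq. (3.2) gives
$$g(v)\ge\tau[u+\rho]_++\tau[\rho-u]_+\ge2\rho\tau.$$
The vectors $v_\pm=\pm\frac{\rho}{1-\gamma}(1,1,0)$ satisfy $Av_+-b=(0,2\rho,0)$ and $Av_--b=(-2\rho,0,0)$. Thus $g(v_\pm)=2\rho\tau$, and both are optimal. Their errors are
$$V(v_-)=2\rho\tau,\qquad U(v_+)=(1-\gamma^2)\tau\Big(\frac{\rho}{1-\gamma}+1\Big)=2\rho\tau.$$
As $\tau$ increases to its upper limit, $2\rho\tau$ tends to $K$. □

We can now say exactly how much of the printed theorem holds.

**Corollary 3.** *Fix $\gamma$ and $D$. Eq. (2.4) holds in all instances if and only if*
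$$D\le\frac{2}{1+2\gamma}\qquad\text{or}\qquad D\ge\frac{2\gamma}{1-\gamma}.$$
*Eq. (2.5) holds in all instances if and only if $D\le1/(2+2\gamma)$. Both hold, for every $\gamma$ and $D$, when $\hat v$ violates no constraint.*

*Proof.* By Theorem 1 and Proposition 2, the two claims hold in all instances exactly when $K\le2+D$ and $K\le1$, respectively. Solving for $D$ gives the stated ranges. The last statement is Theorem 1 with $W=0$. □

For $D=1/(1-\gamma^2)$, the constant in Eq. (2.4) is too small by a factor that approaches $4$ as $\gamma\to1$. The constant in Eq. (2.5) is too small by the factor $2/(1-\gamma)$.

## 4. Constraint Estimation

In this section, which is independent of Section 3, we consider Theorem 6 of Petrik and Zilberstein (2009). It compares a solution $v_1$ of the capped ALP with a solution $v_2$ of its sampled version. There are $m$ features and $n$ constraints, each estimated from $q$ independent traces. It assumes that $\|M\|_\infty=1$ and that the coefficients of both solutions are at most $\hat x$ in absolute value. It then bounds $\mathbf P[\|v_1-v_2\|_{1,c}\ge\eta]$ by a function of $(n,m,\hat x,\gamma,\|r\|_\infty,\eta,q)$ that tends to zero as $q\to\infty$.

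No such bound exists. Take $\gamma=1/2$, uniform $c$, and three states. State $s_1$ has reward $0$ and leads to $s_2$ with probability $p$, and to $s_3$ otherwise. States $s_2$ and $s_3$ are absorbing with reward $-1$. With $v=((x_1+x_2)/2,\,x_1,\,x_2)$, the capped ALP is
$$\min\ (x_1+x_2)/2\quad\text{s.t.}\quad(1-p)x_1+px_2\ge0,\qquad -2\le x_1,x_2\le2.$$
Its unique solution is $(-2,\,2(1-p)/p)$ for $p>1/2$, and $(2p/(1-p),\,-2)$ for $p<1/2$. If $p>1/2$ but its estimate is below $1/2$, then $\|v_1-v_2\|_{1,c}\ge4/3$. For every odd $q$, the probability of this event tends to $1/2$ as $p\downarrow1/2$, while all arguments of the claimed bound stay fixed.

The argument of Petrik and Zilberstein does control the *objective values* when the cap is omitted. We record it with corrected constants and claim no new idea for it. A $t$-step constraint, for a fixed initial state $s$ and action sequence, is
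$$v(s)-\gamma^t\,\mathbf E[v(S_t)]\ge\mathbf E\Big[\sum_{k=1}^t\gamma^{k-1}r_k\Big].$$

**Proposition 4.** *Consider an uncapped ALP with $n$ such constraints, and its sampled version. Assume that the entries of $M$ lie in $[-1,1]$, and that the programs have optimal solutions $v_1,v_2$ with coefficients in a fixed interval $[-\hat x,\hat x]$. Then, for $\eta>0$,*
$$\mathbf P\big[|c^{\mathsf T}(v_1-v_2)|>\eta\big]\le2nm\exp\Big(-\frac{q\eta^2(1-\gamma)^2}{8m^2\hat x^2}\Big)+2n\exp\Big(-\frac{q\eta^2(1-\gamma)^2}{8\|r\|_\infty^2}\Big).$$

*Proof.* An average of $q$ independent variables in $[-B,B]$ deviates from its mean by more than $u$ with probability at most $2\exp(-qu^2/(2B^2))$ (Hoeffding, 1963). Let $\beta=1-\gamma^t\ge1-\gamma$. Apply this bound to the $nm$ constraint coefficients with $B=1$ and $u=\beta\eta/(2m\hat x)$. Apply it to the $n$ right-hand sides with $B=\beta\|r\|_\infty/(1-\gamma)$ and $u=\beta\eta/2$.

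Outside the union of these events, each solution violates the other program's constraints by at most $\beta\eta$. Adding $\eta\mathbf 1$ to that solution restores feasibility and raises its objective by $\eta$. The optimal values therefore differ by at most $\eta$. □

## 5. Conclusion

Up to a constant, the objective of the relaxed ALP is a sum of two nonnegative terms. One bounds the overestimation, and the other equals the constraint violation. Evaluating this sum at a best approximation and two of its translates yields the sharp form of the main theorem of Petrik and Zilberstein, including each printed inequality on its full range of validity. We have not determined the best constant as a joint function of $\gamma$, $D$ and $W$.

## References

Burke, J. V. (1991). An exact penalization viewpoint of constrained optimization. *SIAM Journal on Control and Optimization*, *29*, 968–998.

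de Farias, D. P., & Van Roy, B. (2003). The linear programming approach to approximate dynamic programming. *Operations Research*, *51*, 850–865.

Desai, V. V., Farias, V. F., & Moallemi, C. C. (2009). Approximate dynamic programming via a smoothed linear program. arXiv:0908.0506, revision of September 2009.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kato, T. (1972). Schrödinger operators with singular potentials. *Israel Journal of Mathematics*, *13*, 135–148.

Petrik, M. (2010). *Optimization-based approximate dynamic programming*. Doctoral dissertation, University of Massachusetts Amherst.

Petrik, M., & Zilberstein, S. (2009). Constraint relaxation in approximate linear programs. *Proceedings of the 26th International Conference on Machine Learning*.

Schweitzer, P. J., & Seidmann, A. (1985). Generalized polynomial approximations in Markovian decision processes. *Journal of Mathematical Analysis and Applications*, *110*, 568–582.
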